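\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\EI}{EI}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\fm}{f^{\min}_t}

\begin{document}

\title{Superlinear Convergence of Trust-Region\\ Efficient Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TREGO is a Bayesian optimization algorithm that maximizes the expected improvement alternately over the whole domain and over a trust region. In this work, TREGO is shown to converge superlinearly when its trust regions are full balls. For a Mat\'ern kernel of smoothness $\nu>2$, an objective in its native space and a small enough forcing function, a nondegenerate minimizer is located to accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations. No derivatives, quadratic models or geometry-improving steps are used. The analysis covers active bound constraints and maximum likelihood estimation of the process variance. With enough local steps, the order of convergence is determined exactly: for almost every objective it equals $\beta^{-2(\nu-2)}$ per iteration, where $\beta$ is the contraction factor of the trust region. For the Mat\'ern $5/2$ kernel, the order is $1/\beta$. If a small ball around the center is excluded from the trust region, as in the original convergence theory, the order drops to one.
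\end{abstract}

\section{Introduction}

Bayesian optimization (BO) is a standard tool for minimizing functions whose evaluations are costly. Its best known instance, Efficient Global Optimization (EGO)~\cite{Jones}, fits a Gaussian process (GP) to the available values and samples where the expected improvement (EI) is largest. We consider the bound constrained problem
\begin{equation}
\min_{x\in\Omega} f(x),\qquad \Omega=[0,1]^n,
\end{equation}
where $f$ is observed without noise and its derivatives are not available.

The theory of EGO is mostly concerned with the global part of the search. With a Mat\'ern kernel of smoothness $\nu$, the method converges on the native space of the kernel~\cite{VB}, and no algorithm has a worst-case error of smaller order than $t^{-\nu/n}$ after $t$ evaluations~\cite{Bull}. Much less is known once the right basin has been found. Newton-like methods then need only $O(\log\log(1/\varepsilon))$ evaluations to reach accuracy $\varepsilon$. To obtain fast final convergence, existing BO algorithms hand the search over to a quasi-Newton solver~\cite{McLeod,LAGO}.

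Diouane, Picheny, Le Riche and Scotto Di Perrotolo~\cite{TREGO} proposed a lighter modification, called TREGO. When a global EI step does not decrease $f$ sufficiently, $L$ further EI steps are taken in a trust region, which is contracted by a factor $\beta$ if they fail as well. In their experiments TREGO clearly improves on EGO, the more so in higher dimension. Their analysis shows that Clarke derivatives are nonnegative along refining directions. It uses no property of the GP or of EI and gives no rate, so it does not say what the trust region gains.

In this paper, we prove that the trust region makes EI a superlinearly convergent method. Let $\varepsilon_{t_k}$ be the error of the best value after $k$ iterations. Under the assumptions of Section~\ref{sec:assumptions}, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\liminf_{k\to\infty}\Big(\log\frac1{\varepsilon_{t_k}}\Big)^{1/k}\ \ge\ \min\big\{\beta^{-2(\nu-2)},\ \lambda^{L/2}\big\}\ >\ 1,
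\end{equation}
where $\lambda>1$ is the root of the explicit equation~\eqref{eq:lambda}. The left-hand side is the R-order of convergence per iteration. The second term of the minimum accounts for the time the GP needs to learn the curvature of $f$. The first term arises because EI keeps exploring whatever region it is given. This term is sharp (Theorem~\ref{thm:exact}): for $L$ large enough, the order is exactly $\beta^{-2(\nu-2)}$, whatever the dimension. To our knowledge, \eqref{eq:intro} is the first proof of an order larger than one for a method in which every step maximizes the expected improvement.

Section~\ref{sec:ego} collects the properties of the GP model and of EI that are needed. Section~\ref{sec:trego} recalls the algorithm, states the assumptions and discusses earlier work. The bound~\eqref{eq:intro} is proved in Section~\ref{sec:analysis}, and its sharpness is studied in Section~\ref{sec:sharp}. Section~\ref{sec:conc} concludes. On $\mathbb R^n$, $\|\cdot\|$ is any fixed $\ell_p$ norm, so that trust regions may be Euclidean balls or boxes. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, on the parameters and on the run, but never on a time index.

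\section{The Efficient Global Optimization Framework}\label{sec:ego}

Let $\cD_t=\{x_1,\dots,x_t\}$ be the design after $t$ evaluations and $\fm=\min_{i\le t}f(x_i)$. The \emph{best point} is the earliest $x_i$ that attains $\fm$. \emph{Step $t$} is the choice of $x_{t+1}$.

The GP has a constant trend, which is either fixed or estimated as in ordinary kriging. Its covariance is Mat\'ern with smoothness $\nu>2$, length-scales in a fixed compact subset of $(0,\infty)^n$, and process variance $v_t$. Two ways of handling the hyperparameters are covered:
\begin{itemize}
\item[(H1)] $c\le v_t\le C$, and the length-scales may be changed arbitrarily at every step;
\item[(H2)] $c/t\le v_t\le C$, and the length-scales are eventually kept fixed.
\end{itemize}
The maximum likelihood variance satisfies the bounds in (H2) whenever $f$ is in the native space and the initial values are not all equal. Indeed, it equals $R_t^2/t$ with $R_t$ nondecreasing and bounded~\cite[Corollary~1]{Bull}.

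Write $m_t$ and $s_t$ for the posterior mean and standard deviation. With $Z$ a standard normal variable,
\[
\EI_t(x)=\mathbb E\big(\fm-m_t(x)-s_t(x)Z\big)_+ .
\]
This function vanishes on $\cD_t$ and is positive elsewhere.

Let $\cH$ be the Sobolev space of order $\nu+n/2$ on $\Omega$. Its norm is equivalent to the native norm of the kernel, uniformly in the length-scales~\cite[Lemmas~3 and~4]{Bull}. \emph{Throughout the paper, $f\in\cH$ and (H1) or (H2) holds.} Let $K_x\in\cH$ represent evaluation at $x$, and define the power function
\[
p_t(x):=\dist\big(K_x,\spn\{K_y:y\in\cD_t\}\big)=\max\{g(x):\|g\|_\cH\le1,\ g=0\text{ on }\cD_t\}.
\]
Up to the trend, $m_t$ is a minimum-norm interpolant. Moreover, $s_t/\sqrt{v_t}$ is the above maximum computed with the native norm, taken modulo constants if the trend is estimated; see~\cite{Bull,Kanagawa}. Hence, for some constant $B$,
\begin{equation}\label{eq:model}
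\|m_t\|_\cH\le C,\qquad |f-m_t|\le B\,p_t,\qquad c\sqrt{v_t}\,p_t\le s_t\le C\sqrt{v_t}\,p_t .
\end{equation}
Only \eqref{eq:model} and the bounds on $v_t$ will be used, so we rescale $v_t$ to have $v_t\le1$.

For every noninteger $b\in(0,\nu)$, the space $\cH$ embeds in the H\"older space $C^b(\Omega)$. Thus the $m_t$ are bounded in $C^b(\Omega)$, and
\begin{equation}\label{eq:taylor}
K_y=\sum_{|\alpha|<b}\frac{(y-z)^\alpha}{\alpha!}\,\partial^\alpha K_z+O(\|y-z\|^b)\quad\text{in }\cH .
\end{equation}
We set
\[
\theta:=\min\{\nu-2,1\},\qquad I_t(x):=(\fm-f(x))_+,\qquad J_t(x):=(f(x)-\fm)_+ .
\]
The following bounds are variants of those in~\cite{Bull}.

\begin{lemma}\label{lem:ei}
For all $x\in\Omega$:
\begin{itemize}
\item[(a)] $\EI_t(x)\ge\fm-m_t(x)\ge\fm-f(x)-Bp_t(x)$;
\item[(b)] $\EI_t(x)\le I_t(x)+|f(x)-m_t(x)|+s_t(x)\le I_t(x)+Cp_t(x)$;
\item[(c)] if $\EI_t(x)\ge e^{-\ell}$ with $\ell\ge1$, then $J_t(x)\le C\sqrt\ell\,p_t(x)$;
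\item[(d)] if $x\notin\cD_t$, then $\EI_t(x)\ge c\sqrt{v_t}\,p_t(x)\exp\big(-\frac C{v_t}\big(1+J_t(x)^2/p_t(x)^2\big)\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Jensen's inequality, and (b) is the subadditivity of the positive part. For $u\ge0$ one has $ce^{-u^2}\le\mathbb E(Z-u)_+\le e^{-u^2/2}$. In (c) we may assume that $J_t\ge2Bp_t$ at $x$. Then $m_t-\fm\ge J_t/2$, so $e^{-\ell}\le s_t\exp(-J_t^2/8s_t^2)$, and the claim follows from $s_t\le Cp_t\le C$. Part (d) follows from $m_t-\fm\le J_t+Bp_t$ and \eqref{eq:model}.
\end{proof}

Under (H2), the bound (d) loses a factor $e^{-Ct}$. The next lemma replaces this loss by a polynomial one, by looking on both sides of a design point.

\begin{lemma}\label{lem:explore}
There exist $c_1,c_2>0$ with the following property. Let $w\in\cD_t$, $w\pm u\in\Omega$ and $\Gamma>0$ satisfy
\[
f(w+u)\le f(w)-\Gamma\qquad\text{and}\qquad\|u\|^2+f(w)-\fm\le c_1\sqrt{v_t}\,\Gamma .
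\]
Then $\max\{\EI_t(w+u),\EI_t(w-u)\}\ge c_2\sqrt{v_t}\,\Gamma$.
\end{lemma}
\begin{proof}
Let $\xi=\sqrt{v_t}\,\Gamma/2$. Since $m_t$ is bounded in $C^2$, we have $|m_t(w+u)+m_t(w-u)-2f(w)|\le C\|u\|^2$. Choose $c_1$ so that $C\|u\|^2+f(w)-\fm\le\xi/2$. If $|m_t(w+u)-f(w)|\ge\xi$, then $\fm-m_t\ge\xi/2$ at one of the two points, and Lemma~\ref{lem:ei}(a) applies. Otherwise $(m_t-f)(w+u)\ge\Gamma/2$, so $s_t(w+u)\ge c\xi$ by \eqref{eq:model}. As $m_t(w+u)-\fm\le2\xi$, this gives $\EI_t(w+u)\ge c\xi$.
\end{proof}

We also need that the posterior standard deviation is rarely too small at the point actually selected.

\begin{lemma}\label{lem:calibrated}
There is a constant $C_0$ such that $\sum1/t<\infty$, the sum being taken over the steps $t$ that violate
\begin{equation}\label{eq:calibrated}
\EI_t(x_{t+1})\le I_t(x_{t+1})+C_0\sqrt{v_t}\,p_t(x_{t+1}).
\end{equation}
\end{lemma}
\begin{proof}
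Under (H1), Lemma~\ref{lem:ei}(b) gives \eqref{eq:calibrated} for every $t$. Under (H2), once the length-scales are fixed, $m_{t+1}-m_t$ vanishes on $\cD_t$ and is therefore orthogonal, in the native inner product, to the minimum-norm interpolant at time $t$. By Pythagoras' theorem, $\sum_t\|m_{t+1}-m_t\|_\cH^2<\infty$. Moreover,
\[
|f-m_t|(x_{t+1})=|m_{t+1}-m_t|(x_{t+1})\le\|m_{t+1}-m_t\|_\cH\;p_t(x_{t+1}).
\]
For $C_0$ large, Lemma~\ref{lem:ei}(b) shows that a violation of \eqref{eq:calibrated} forces $\|m_{t+1}-m_t\|_\cH^2\ge v_t\ge c/t$.
\end{proof}

Steps that satisfy \eqref{eq:calibrated} are called \emph{calibrated}.

\section{The Trust-Region Framework}\label{sec:trego}

\subsection{The TREGO algorithm}

The parameters are integers $G\ge0$ and $L\ge1$, factors $0<\beta<1<\gamma$, constants $0\le d_{\min}<d_{\max}$, and a forcing function $\rho(\sigma)=\rho_0\sigma^q$ with $\rho_0>0$ and $q\ge2$. Iteration $k$ starts with $t_k$ evaluations, a center $x_k^*\in\cD_{t_k}$ and a step size $\sigma_k>0$. It proceeds as follows~\cite[Algorithm~1]{TREGO}.
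\begin{enumerate}
\item Take $G$ \emph{global steps}, each of which maximizes $\EI_t$ over $\Omega$.
\item If $\fm>f(x_k^*)-\rho(\sigma_k)$, take $L$ \emph{local steps}, each of which maximizes $\EI_t$ over
\[
\Omega_k:=\{x\in\Omega:\ d_{\min}\sigma_k\le\|x-x_k^*\|\le h_k\},\qquad h_k:=d_{\max}\sigma_k .
\]
\item If now $\fm\le f(x_k^*)-\rho(\sigma_k)$, the iteration is a \emph{success}: $x_{k+1}^*$ is the best point and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise it is a \emph{failure}: $x_{k+1}^*=x_k^*$ and $\sigma_{k+1}=\beta\sigma_k$.
\end{enumerate}
The model is updated after every evaluation, ties among maximizers are broken arbitrarily, and there is no stopping rule. The local steps are skipped if $\Omega_k$ is empty, which can only happen for large $\sigma_k$. The analysis of~\cite{TREGO} requires $d_{\min}>0$, with default value $10^{-6}$. Here $d_{\min}=0$ is allowed as well.

\subsection{Assumptions}\label{sec:assumptions}

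A coordinate $j$ is \emph{free} at $z\in\Omega$ if $0<z_j<1$, and \emph{active} otherwise. A \emph{critical value} is the value of $f$ at a point where the partial derivatives in all free coordinates vanish.

\begin{definition}
A local minimizer $z$ is \emph{nondegenerate} if the Hessian of $f$ at $z$ in the free coordinates is positive definite, and the inward partial derivative is positive in each active coordinate.
\end{definition}

Let $z$ be such a point, with $n_F$ free coordinates. Write $u=u_F+u_A$ for the splitting of a vector into free and active parts, and $\Delta(x):=f(x)-f(z)$. By Taylor's formula, there is $\mu>0$ such that, for $x\in\Omega$ near $z$,
\begin{equation}\label{eq:growth}
\mu\|x-z\|^2\le\Delta(x)\le C\|x-z\|,\qquad\|(x-z)_A\|\le C\Delta(x).
\end{equation}
In the Euclidean norm, any $\mu$ below half the smallest eigenvalue of the reduced Hessian will do. Moreover, for $w\in\Omega$ near $z$ and $s\in[0,1]$,
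\begin{equation}\label{eq:star}
w\pm s(z-w)\in\Omega\qquad\text{and}\qquad f(w+s(z-w))\le f(w)-s\Delta(w)/2 .
\end{equation}
To see the inequality, note that on $[0,1]$ the derivative of $\tau\mapsto f(z+\tau(w-z))$ is $a_1+2a_2\tau+o(\Delta(w))$, with $a_1,a_2\ge0$ and $a_1+a_2=(1+o(1))\Delta(w)$. Then integrate over $[1-s,1]$.

\begin{assumption}\label{as:limit}
The best points converge to a nondegenerate local minimizer $z$.
\end{assumption}

\begin{assumption}\label{as:param}
One has $d_{\min}=0$. In addition, either $q=2$ and $40\rho_0\le\mu d_{\max}^2$, or $q>2$ and (H1) holds.
\end{assumption}

Theorem~\ref{thm:global} below shows that Assumption~\ref{as:limit} holds from every initial design if (H1) holds, $G\ge1$, and the global minimizer is unique and nondegenerate. The first case of Assumption~\ref{as:param} covers the default $\rho(\sigma)=\sigma^2$ when $d_{\max}$ is large enough. The second case, for instance $\rho(\sigma)=\sigma^3$, requires no knowledge of $f$.

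\subsection{Related work}

\paragraph{Rates for EI.} Bull~\cite{Bull} proved the rate $t^{-\min\{\nu,1\}/n}$, up to logarithms, and showed that EGO can fail to converge with the maximum likelihood variance. The rate $t^{-\nu/n}$ was obtained recently by Vazquez and Petit, as reported in~\cite{Liu}. Yarotsky~\cite{Yarotsky} proved exponential convergence for univariate analytic functions and the Gaussian kernel. Closest to our estimates, Wang et al.~\cite{Wang} and Liu~\cite[Theorem~2]{Liu} show that EGO makes only $O(\log t)$ visits to a small, shrinking neighborhood of a quadratic optimum. They assume that the optimum belongs to the initial design, and deduce lower bounds on the cumulative regret.

\paragraph{Rates near a nondegenerate minimizer.} The branch-and-bound method of~\cite{deFreitas} has error $\exp(-ct/(\log t)^{n/4})$, and the partitioning method of~\cite{Kawaguchi} has an exponential rate. These bounds correspond to R-order one. LAGO~\cite{LAGO} inherits superlinear convergence from a separate trust-region solver based on quadratic models.

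\paragraph{Local BO.} TRIKE~\cite{Regis} and TuRBO~\cite{Turbo} also restrict the acquisition function to a trust region. The rates in~\cite{Wu,Freq} concern methods that estimate a gradient and follow it, and they are polynomial in $t$.

\paragraph{Techniques.} Bounding a product of power functions through a determinant is standard in greedy approximation~\cite{DPW,WSH}; here it is applied to points at many different scales. The principle that an unsuccessful step improves the interpolation set is due to Scheinberg and Toint~\cite{ST}. Two further devices used below, the square summability of normalized residuals and the comparison of the acquisition at the current point and at a later one, also appear in Liu's analysis of GP-UCB~\cite{Liu}.

\section{Convergence Analysis of TREGO}\label{sec:analysis}

The idea of the proof is that, near $z$, the vectors $K_x$ lie close to a space of finite dimension. Only $O(\log\log(1/\varepsilon))$ points can then have a large power function before the error reaches $\varepsilon$. We show that failures with too small a trust region produce such points, up to controlled exceptions. It follows that the trust region eventually contains $z$. From then on, one local step out of two produces such a point, unless EI is already extremely small.

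\subsection{Convergence of the best points}

Let $f_\infty=\lim_t\fm$. As in~\cite[Lemma~4.1]{TREGO}, consider $\phi_k:=f(x_k^*)-f_\infty+\gamma^{-q}\rho(\sigma_k)\ge0$. A success lowers $\phi_k$ by at least $\gamma^{-q}\rho(\sigma_k)$, and a failure lowers it by $\gamma^{-q}(1-\beta^q)\rho(\sigma_k)$. Hence
\begin{equation}\label{eq:lyap}
\phi_{k+1}\le\phi_k-c\rho(\sigma_k),\qquad\sum_{j\ge k}\rho(\sigma_j)\le C\phi_k,\qquad\sigma_k\to0 .
\end{equation}
Since $\sigma_k$ is bounded, at least $ck-C$ of the first $k$ iterations are failures.

The \emph{time} of a failure is the index $t$ of its first local step, and its \emph{weight} is $1/t$. An iteration has at most $G+L$ steps, so
\begin{equation}\label{eq:weight}
\text{the failures of time }t<T\text{ have total weight at least }c\log T-C .
\end{equation}
For a failure $k$ of time $t$, we abbreviate $w=x_k^*$, $h=h_k$ and $\rho=\rho(\sigma_k)$. All values observed up to the end of this iteration exceed $f(w)-\rho$, so
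\begin{equation}\label{eq:fail}
0\le f(w)-\fm<\rho,\qquad I_t(x_{t+1})\le\fm-f(w)+\rho\le\rho .
\end{equation}

Let $g_t$ be the normalized component of $K_{x_{t+1}}$ orthogonal to $\spn\{K_y:y\in\cD_t\}$. It vanishes on $\cD_t$, and $g_t(x_{t+1})=p_t(x_{t+1})$. The $g_t$ are orthonormal and $\cH$ embeds compactly in $C^1(\Omega)$, so $g_t\to0$ in $C^1(\Omega)$. Since also $I_t(x_{t+1})\to0$, Lemma~\ref{lem:ei}(b) gives
\begin{equation}\label{eq:small}
p_t(x_{t+1})=o\big(\dist(x_{t+1},\cD_t)\big)\qquad\text{and}\qquad\EI_t(x_{t+1})\to0 .
\end{equation}
Below, \emph{late} means beyond some index, which may depend on the run and on fixed auxiliary parameters.

\begin{theorem}\label{thm:global}
Let $f$ have a unique global minimizer $z$. The best points converge to $z$ in each of the following cases:
\begin{itemize}
\item[(i)] (H1) holds and $G\ge1$;
\item[(ii)] $q=2$, and some observed value is below every critical value other than $f(z)$.
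\end{itemize}
\end{theorem}
\begin{proof}
It suffices to show that $f_\infty=f(z)$.

Case (i) follows the argument of~\cite{Bull}. By Lemma~\ref{lem:ei}(a) and (d),
\[
\EI_t(z)\ge\max\{\fm-f(z)-Bp_t(z),\ cp_t(z)\}\ge c(\fm-f(z)).
\]
Along the global steps, the left-hand side tends to zero by \eqref{eq:small}.

In case (ii), suppose that $f_\infty>f(z)$. Then $f_\infty$ is not a critical value. By \eqref{eq:fail} and compactness, every late failure has a coordinate $j$ with $c\le w_j\le1-c$ and $|\partial_jf(w)|\ge c$. Suppose that $h\le c'\sqrt{v_t}$, with $c'$ a small constant. Apply Lemma~\ref{lem:explore} with $u$ of length $h$ along coordinate $j$ and $\Gamma=ch/2$. Together with \eqref{eq:fail}, it gives $\EI_t(x_{t+1})-I_t(x_{t+1})\ge c\sqrt{v_t}\,h$. If step $t$ is calibrated, then $p_t(x_{t+1})\ge ch$, which contradicts \eqref{eq:small}.

Thus, at every late failure, either step $t$ is not calibrated or $h^2\ge c/t$. By Lemma~\ref{lem:calibrated} and \eqref{eq:lyap}, the failures have finite total weight. This contradicts \eqref{eq:weight}.
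\end{proof}

For the rest of this section, Assumption~\ref{as:limit} is in force, so that $f_\infty=f(z)$. We set
\[
\varepsilon_t:=\fm-f(z),\qquad\ell_t:=\log(1/\varepsilon_t).
\]
If some $\varepsilon_t$ is zero, our rate bounds hold trivially, so we assume that $\varepsilon_t>0$ for all $t$. By \eqref{eq:fail}, there are then infinitely many successes. Hence the centers, and the points selected by local steps, converge to $z$.

\subsection{Counting points with a large power function}

\begin{lemma}\label{lem:volume}
Let $V_1,\dots,V_N$ be subspaces of a Hilbert space with $\dim V_j\le d_j$, and let $D=\sum_jd_j\ge1$. Let $\alpha_1,\dots,\alpha_N<a<b$, let $\kappa>0$, and let $\lambda>1$ solve
\[
\lambda^{D-1}(\lambda-1)=\frac{b-a}{\sum_jd_j(a-\alpha_j)} .
\]
Consider vectors $\psi_1,\dots,\psi_M$ and numbers $r_i\in[e^{-\ell},e^{-\ell'}]$, where $0<\ell'\le\ell$. Suppose that each $\psi_i$ is the sum of vectors in $V_j$ of norm at most $\kappa r_i^{\alpha_j}$, $j=1,\dots,N$, and of a remainder of norm at most $\kappa r_i^b$. Suppose also that
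\[
\dist\big(\psi_i,\spn\{\psi_1,\dots,\psi_{i-1}\}\big)\ge(N+1)\kappa\,r_i^a .
\]
Then $M\le\log(\ell/\ell')/\log\lambda+C$, where $C$ depends only on $D$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $e_1\le\dots\le e_M$ be the numbers $\log(1/r_i)$ in increasing order, and let $S_i=e_1+\dots+e_i$. Fix $i>D$ and consider the exterior product of the $i$ vectors that correspond to $e_1,\dots,e_i$. Gram--Schmidt orthogonalization in the original order shows that its norm is at least $((N+1)\kappa)^ie^{-aS_i}$.

Expanding each factor gives $(N+1)^i$ terms, one of which has norm at least $\kappa^ie^{-aS_i}$. Being nonzero, this term has at most $d_j$ factors taken from $V_j$, hence at least $i-D$ remainders. Bounding its norm by the product of the norms of its factors, we obtain
\[
(b-a)S_{i-D}\le e_i\sum_jd_j(a-\alpha_j),\qquad\text{that is,}\qquad e_i\ge\lambda^{D-1}(\lambda-1)S_{i-D}.
\]
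The bound $S_i\ge\ell'\lambda^{i-D}$ is clear for $1\le i\le D$. It follows for all $i$ by induction, since $S_i=S_{i-1}+e_i$. If $M>D$, we conclude that $\ell\ge e_M\ge\ell'(\lambda-1)\lambda^{M-D-1}$.
\end{proof}

For a list of points $y_1,\dots,y_M$, put $\delta_i:=\dist(K_{y_i},\spn\{K_{y_j}:j<i\})$. Note that $\delta_i\ge p_t(y_i)$ whenever $y_1,\dots,y_{i-1}\in\cD_t$.

\begin{definition}
For an iteration with center $w$ and radius $h$, let $r:=\sqrt{\Delta(w)}$. The iteration is \emph{wide} if $5r^2\le\mu h^2$, and \emph{narrow} otherwise. A narrow failure of time $t$ is \emph{informative} if $p_t(x_{t+1})\ge h\,r^{1+\theta/2}$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $\ell\ge2$.
\begin{itemize}
\item[(i)] Fix $a_0\in(0,\nu)$ and $c_0>0$. There is a neighborhood of $z$, independent of $\ell$, in which every list with $\Delta(y_i)\ge e^{-\ell}$ and $\delta_i\ge c_0\|y_i-z\|^{a_0}$ has length at most $C\log\ell$.
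\item[(ii)] If $\ell\ge\ell_T$, there are at most $C\log\ell$ informative failures of time $t<T$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Choose $a_0<a<b<\nu$ with $b$ noninteger. By \eqref{eq:taylor}, Lemma~\ref{lem:volume} applies with $\psi_i=K_{y_i}$, $r_i=\|y_i-z\|\ge ce^{-\ell}$, $N=1$, $\alpha_1=0$ and $V_1=\spn\{\partial^\alpha K_z:|\alpha|<b\}$. The neighborhood is chosen so that $c_0r_i^{a_0}\ge2\kappa r_i^a$ and $r_i\le1/e$.

(ii) To a late informative failure attach the vector $\psi=(r/h)(K_{x_{t+1}}-K_w)$. Its distance to the span of the earlier such vectors is at least $(r/h)p_t(x_{t+1})\ge r^{2+\theta/2}$. Choose $2+\theta/2<a<b<2+\theta$. The segment from $w$ to $x_{t+1}$ has length at most $h$ and lies within $Cr$ of $z$. If $\|g\|_\cH\le1$, the difference between $g$ and its quadratic Taylor polynomial at $z$ has gradient $O(r^{b-1})$ on this segment. Hence $\psi$ is bounded and lies within $Cr^b$ of $\spn\{\partial^\alpha K_z:|\alpha|\le2\}$. Since $r^2\ge\varepsilon_T$, Lemma~\ref{lem:volume} applies as in (i).
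\end{proof}

\subsection{Narrow iterations}

From now on, Assumption~\ref{as:param} is also in force. With $\varrho:=\mu/40$, late iterations satisfy $\rho\le\varrho h^2$. At a late narrow failure we thus have $\rho\le r^2/8$, and \eqref{eq:fail} gives
\begin{equation}\label{eq:reps}
\varepsilon_t\le r^2\le2\varepsilon_t .
\end{equation}

Let $y(t)$ be the first point of the run with $\Delta(y(t))\le\varepsilon_t/4$. It is the best point when it is evaluated, so $y(t)\to z$. We call the time $t$ \emph{blind} if $Bp_t(y(t))\ge\varepsilon_t/5$. At such a time, the model may be unable to foresee the next substantial decrease.

Cover the blind times by disjoint \emph{blind intervals}, as follows. Start from the first blind time $t$ not yet covered, and take all times $t'\ge t$ with $y(t)\notin\cD_{t'}$. On this interval the error stays in $(\varepsilon_t/4,\varepsilon_t]$. The points $y(t)$ of successive late intervals form a list with $\delta_i\ge c\|y_i-z\|^2$. Among the intervals that start before $T$, all but the last have their point in $\cD_T$. By Lemma~\ref{lem:count}(i), for large $T$,
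\begin{equation}\label{eq:blind}
\text{at most }C\log\ell_T\text{ blind intervals start before time }T .
\end{equation}

\begin{lemma}\label{lem:narrow}
There exists $c_3>0$ such that every late narrow failure satisfies
\begin{equation}\label{eq:gain}
\EI_t(x_{t+1})-I_t(x_{t+1})\ge c\sqrt{v_t}\,h\,r ,
\end{equation}
unless $t$ is blind and $h>c_3\sqrt{v_t}\,r$.
\end{lemma}
\begin{proof}
Suppose first that $h\le c_3\sqrt{v_t}\,r$. Let $s=\sqrt\mu\,h/r$ and $u=s(z-w)$, so that $\|u\|\le h$. If $c_3$ is small, then $s\le1$, and by \eqref{eq:star} and \eqref{eq:fail} Lemma~\ref{lem:explore} applies with $\Gamma=\sqrt\mu\,hr/2$. It gives $\EI_t(x_{t+1})\ge c_2\sqrt{v_t}\,\Gamma$. For small $c_3$, the right-hand side is at least $2\rho\ge2I_t(x_{t+1})$, and \eqref{eq:gain} follows.

Suppose now that $h>c_3\sqrt{v_t}\,r$. If $\EI_t(x_{t+1})-I_t(x_{t+1})\ge\varrho h^2/2$, then \eqref{eq:gain} holds. We show that otherwise $t$ is blind. By Lemma~\ref{lem:ei}(a) and \eqref{eq:fail}, we then have $m_t\ge f(w)-\frac32\varrho h^2$ on $\Omega_k$. Let $Q(u)$ be the quadratic Taylor polynomial of $m_t(w+u)-f(w)$ at $u=0$. It has bounded coefficients and no constant term, and its error is $O(\|u\|^{2+\theta/2})$. Thus
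\[
Q(u)\ge-2\varrho h^2\qquad\text{whenever }w+u\in\Omega_k .
\]
Write $y(t)-w=u_F+u_A$. By \eqref{eq:growth} and narrowness, $\|u_A\|\le Cr^2$, and both $\|u_F\|^2$ and $h^2$ are at most $5r^2/\mu$.

In the free coordinates, both signs of a step of length $h$ are feasible. For $s\ge1$ one has $Q(su)=\frac{s^2+s}2Q(u)+\frac{s^2-s}2Q(-u)$, with nonnegative coefficients. Therefore
\[
Q(u_F)\ge-2\varrho\max\{h^2,\|u_F\|^2\}\ge-r^2/4 .
\]
For the active part, let $s=\min\{1,h/\|u_A\|\}$. Then $w+su_A\in\Omega_k$, and
\[
Q(u_A)=Q(su_A)/s+O(r^4)\ge-2\varrho h\max\{h,\|u_A\|\}-O(r^4)\ge-r^2/4-o(r^2).
\]
The cross term in $Q(u_F+u_A)$ is $O(r^3)$. Hence $m_t(y(t))\ge f(w)-r^2/2-o(r^2)$, whereas $f(y(t))\le f(w)-3r^2/4$. By \eqref{eq:model}, $Bp_t(y(t))\ge r^2/5\ge\varepsilon_t/5$.
\end{proof}

The narrow failures with $t$ blind and $h>c_3\sqrt{v_t}\,r$ will be called \emph{exceptional}. The next lemma shows that the error decays much faster than the variance.

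\begin{lemma}\label{lem:variance}
For all large $T$, one has $\log(1/v_T)\le C\log\ell_T$. Consequently, every late narrow failure is informative or exceptional.
\end{lemma}
\begin{proof}
The inequality is trivial under (H1). Otherwise (H2) holds and $q=2$. We bound the weight of the late failures of time $t<T$, using that any $M$ failures weigh at most $1+\log M$.

At a wide failure, $\phi_k\le C\rho(\sigma_k)$, so $\phi_{k+1}\le(1-c)\phi_k$ by \eqref{eq:lyap}. As $\phi_k\ge\varepsilon_T$, there are at most $C\ell_T$ wide failures.

The failures whose first local step is not calibrated have bounded weight, by Lemma~\ref{lem:calibrated}.

A narrow failure that is calibrated and not exceptional has $p_t(x_{t+1})\ge chr$, by \eqref{eq:calibrated} and \eqref{eq:gain}. It is informative, and there are at most $C\log\ell_T$ of these.

Finally, consider a blind interval with initial error $\varepsilon$, and let $k$ be its first exceptional failure. By \eqref{eq:reps}, $\phi_k\le C\varepsilon$, so $\sum_{j\ge k}h_j^2\le C\varepsilon$ by \eqref{eq:lyap}. Every exceptional failure of the interval has $1/t\le Cv_t\le Ch^2/\varepsilon$. The interval therefore carries a bounded exceptional weight, and by \eqref{eq:blind} all exceptional failures weigh at most $C\log\ell_T$.

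Comparison with \eqref{eq:weight} gives $\log T\le C\log\ell_T$, and the inequality follows from $v_T\ge c/T$.

In particular, for every $\eta>0$ we have $v_t\ge\varepsilon_t^\eta$ for late $t$. By Lemma~\ref{lem:ei}(b) and \eqref{eq:reps}, the bound \eqref{eq:gain} then implies $p_t(x_{t+1})\ge c\sqrt{v_t}\,hr\ge hr^{1+\theta/2}$.
\end{proof}

\subsection{Wide iterations}

A \emph{wide step} is a local step of a wide iteration. In a late wide iteration, the center and all present and future best points lie within $h/\sqrt5$ of $z$, by \eqref{eq:growth}. In particular,
\begin{equation}\label{eq:ball}
\{x\in\Omega:\|x-z\|\le0.55\,h\}\subset\Omega_k\subset\{x:\|x-z\|\le2h\}.
\end{equation}
A single wide step may bring no information, because it may only confirm a correct prediction. The next lemma shows that this cannot happen twice in a row.

\begin{lemma}\label{lem:pair}
Fix $\eta\in(0,1)$. Every late wide step satisfies $\EI_t(x_{t+1})\ge\varepsilon_t^{1+\eta}$. If $t<t'$ are late wide steps, then some $y\in\{x_{t+1},x_{t'+1}\}$ satisfies one of the following:
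\begin{itemize}
\item[(a)] $p_t(y)\ge c\,\Delta(y)/\sqrt{\log(1/E)}$, where $E$ is the value of EI with which $y$ was selected;
\item[(b)] $\Delta(y)\le2\varepsilon_t$ and $p_t(y)\ge c\,\Delta(y)^{1+\eta}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar w$ be the best point at time $t$, and let $u=s(z-\bar w)$ with $s=\sqrt{v_t}\min\{1/5,c_1\mu/2\}$. The points $\bar w\pm u$ lie within $6h/(5\sqrt5)<0.55h$ of $z$, hence in $\Omega_k$. By \eqref{eq:star}, Lemma~\ref{lem:explore} applies with $\Gamma=s\varepsilon_t/2$ and gives $\EI_t(x_{t+1})\ge cv_t\varepsilon_t$. The first claim now follows from Lemma~\ref{lem:variance}.

Write $x=x_{t+1}$ and $x'=x_{t'+1}$, and recall that $p_t\ge p_{t'}$. If $\Delta(x)\ge2\varepsilon_t$ or $\Delta(x')\ge2\varepsilon_{t'}$, then (a) follows from Lemma~\ref{lem:ei}(c) and \eqref{eq:small}. Suppose that neither holds. If $I_t(x)\le\varepsilon_t^{1+\eta}/2$ or $I_{t'}(x')\le\varepsilon_{t'}^{1+\eta}/2$, then (b) follows from the first claim and Lemma~\ref{lem:ei}(b).

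In the remaining case, both steps improve the best value. The function $\tau-\tau^{1+\eta}/2$ is increasing on $[0,1]$ and $\varepsilon_{t'}\le\Delta(x)$, so
\[
\Delta(x')\le\varepsilon_{t'}-\varepsilon_{t'}^{1+\eta}/2\le\Delta(x)-\Delta(x)^{1+\eta}/2 .
\]
Since $x'$ is a future best point, it belongs to the trust region of step $t$. By Lemma~\ref{lem:ei}(a) and (b),
\[
\varepsilon_t-\Delta(x')-Bp_t(x')\le\EI_t(x')\le\EI_t(x)\le\varepsilon_t-\Delta(x)+Cp_t(x).
\]
Therefore $\max\{p_t(x),p_t(x')\}\ge c\Delta(x)^{1+\eta}\ge c\Delta(x')^{1+\eta}$, which gives (b).
\end{proof}

Given a set of late wide steps, we may group them in consecutive pairs and select one point per pair by Lemma~\ref{lem:pair}. In the resulting list, the lower bounds (a) and (b) apply to $\delta_i$.

\begin{lemma}\label{lem:ahead}
For every $P>0$, one has $\varepsilon_{t_k}\le\sigma_k^P$ for all large $k$. Consequently, every late local step is wide, only $o(k)$ of the first $k$ iterations are successes, and
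\begin{equation}\label{eq:radius}
\log(1/h_k)=k\log(1/\beta)+o(k).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\varepsilon_{t_k}>\sigma_k^P$, and put $\ell=P\log(1/\sigma_k)\ge\ell_{t_k}$. Call each interval $(\beta^{i+1},\beta^i]$, $i\in\mathbb Z$, a level. For a level contained in $(\sigma_k,\sigma_0]$, the last iteration $j<k$ with $\sigma_j>\beta^{i+1}$ is a failure, and $\sigma_j$ belongs to that level. The failures before iteration $k$ thus occupy at least $c\ell-C$ levels. We now count these levels in another way.
\begin{itemize}
\item The failures with $h>\ell^{-2/\theta}$ occupy at most $C\log\ell$ levels. When $k$ is large, all other failures are late.
\item Pair the first local steps of the remaining wide failures, with $\eta=\theta/8$. In case (a) of Lemma~\ref{lem:pair}, we have $\log(1/E)\le2\ell\le2h^{-\theta/2}$ and $\|y-z\|\le2h$. So $\delta_i\ge c\|y_i-z\|^{2+\theta/4}$ in both cases. By Lemma~\ref{lem:count}(i), there are at most $C\log\ell$ such failures.
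\item There are at most $C\log\ell$ informative failures, by Lemma~\ref{lem:count}(ii).
\item In a blind interval with initial error $\varepsilon$, the exceptional failures have $cv_t\varepsilon\le h^2\le C\varepsilon$. By Lemma~\ref{lem:variance}, they occupy at most $C\log\ell$ levels. By \eqref{eq:blind}, there are at most $C\log\ell$ intervals.
\end{itemize}
These cases are exhaustive by Lemma~\ref{lem:variance}. Hence $c\ell-C\le C(\log\ell)^2$, which is false for large $k$.

If a late iteration has local steps, then $\Delta(x_k^*)\le\varepsilon_{t_k}+\rho(\sigma_k)\le\sigma_k^3+\varrho h_k^2$, so it is wide. Finally, let $k<k'$ be consecutive late successes. Then
\[
\rho_0\big(\beta^{k'-k-1}\sigma_{k+1}\big)^q=\rho(\sigma_{k'})\le\Delta(x_{k+1}^*)=\varepsilon_{t_{k+1}}\le\sigma_{k+1}^{q+1}.
\]
This forces $k'-k\to\infty$, which proves the last two claims.
\end{proof}

\subsection{The order of convergence}

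We can now state the main result. Let $\lambda>1$ be the root of
\begin{equation}\label{eq:lambda}
\lambda^{D-1}(\lambda-1)=\frac{\theta}{n_F+2},\qquad D:=\frac{(n_F+1)(n_F+2)}2+n-n_F .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu>2$ and $f\in\cH$, and let (H1) or (H2) hold. Under Assumptions~\ref{as:limit} and~\ref{as:param}, either TREGO reaches the value $f(z)$ in finitely many steps, or
\[
\liminf_{k\to\infty}\Big(\log\frac1{\varepsilon_{t_k}}\Big)^{1/k}\ge\min\big\{\beta^{-2(\nu-2)},\ \lambda^{L/2}\big\}.
\]
In particular, accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ evaluations.
\end{theorem}
\begin{proof}
Fix $a\in(0,\nu-2)$, then $0<\eta<\min\{\theta/4,a/2\}$, and then $P>\max\{1/(4\eta),D/\theta\}$. Let $k$ be large and $\ell=\ell_{t_k}$. Call a local step of iteration $j$ \emph{saturated} if
\[
\EI_t(x_{t+1})\le\exp(-h_j^{-2a}).
\]
Let $j_0$ be the last iteration in $[\sqrt k,k)$ that contains a saturated step, and put $\Lambda=h_{j_0}^{-2a}$. If there is none, put $j_0=\lceil\sqrt k\rceil$ and $\Lambda=8$. In both cases, \eqref{eq:radius} gives
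\begin{equation}\label{eq:Lambda}
\log\Lambda=2aj_0\log(1/\beta)+o(k).
\end{equation}
At a saturated step $\bar t$ of iteration $j_0$, Lemma~\ref{lem:pair} gives $\varepsilon_{\bar t}\le e^{-\Lambda/2}$. So $\Lambda\le2\ell$ in both cases.

Pair the local steps of the iterations $j$ with $j_0<j<k$. They are wide and not saturated. By Lemma~\ref{lem:ahead}, we obtain a list $y_1,\dots,y_M$ with
\begin{equation}\label{eq:M}
M\ge L(k-j_0)/2-o(k).
\end{equation}
Put $r_i=\sqrt{\Delta(y_i)}\ge e^{-\ell}$. In case (a) of Lemma~\ref{lem:pair}, we have $\log(1/E)\le\min\{2\ell,h^{-2a}\}$ and $\|y_i-z\|\le2h$. Thus each point satisfies
\begin{equation}\label{eq:ab}
\text{(a)}\quad\delta_i\ge c\,r_i^2\max\{\ell^{-1/2},\|y_i-z\|^a\}\qquad\text{or}\qquad\text{(b)}\quad\delta_i\ge c\,r_i^{2+2\eta}.
\end{equation}
These bounds remain valid for sublists. They also remain valid if the span defining $\delta_i$ is enlarged by all points evaluated up to the end of iteration $j_0$.

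By \eqref{eq:growth}, the free part of $y_i-z$ is $O(r_i)$ and its active part is $O(r_i^2)$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:aniso}
K_{y_i}=K_z+\sum_{j\text{ free}}(y_i-z)_j\,\partial_jK_z+\chi_i+O(r_i^{2+\theta-\eta}),\qquad\chi_i\in V,\quad\|\chi_i\|_\cH\le Cr_i^2 .
\end{equation}
Here $V$ is spanned by the second derivatives of $K_z$ in the free coordinates and its first derivatives in the active ones, so that $\dim V\le D-n_F-1$. We split the list into three groups.

\emph{Points with $r_i>\ell^{-P}$.} In both cases of \eqref{eq:ab} we have $\delta_i\ge c\|y_i-z\|^{2+a}$, and $2+a<\nu$. Lemma~\ref{lem:count}(i), with $2P\log\ell$ in place of $\ell$, shows that there are at most $C\log\log\ell$ such points.

\emph{Points with $r_i\le\min\{\ell^{-P},e^{-\Lambda/8}\}$.} Here $\ell^{-1/2}\ge r_i^{2\eta}$, so $\delta_i\ge cr_i^{2+2\eta}$ in both cases. Apply Lemma~\ref{lem:volume} to \eqref{eq:aniso}, with dimensions $(1,n_F,D-n_F-1)$, with $(\alpha_1,\alpha_2,\alpha_3)=(0,1,2)$, and with the exponents $2+3\eta<2+\theta-\eta$. The number of such points is at most $\log(8\ell/\Lambda)/\log\lambda_\eta+C$, where
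\[
\lambda_\eta^{D-1}(\lambda_\eta-1)=\frac{\theta-4\eta}{n_F+2+3\eta D}.
\]

\emph{Points with $e^{-\Lambda/8}<r_i\le\ell^{-P}$.} We claim that there are fewer than $D$ of them. The group is empty unless a saturated step $\bar t$ exists. Let $y\in\Omega$ be near $z$ with $\Delta(y)\le e^{-\Lambda/2}$. By \eqref{eq:ball}, $y\in\Omega_{j_0}$. If we had $p_{\bar t}(y)>e^{-\Lambda/2}$, then Lemma~\ref{lem:ei}(d) would give $\EI_{\bar t}(y)\ge\exp(-\Lambda/2-Cj_0)$. This exceeds $e^{-\Lambda}$, because $\Lambda$ grows exponentially with $j_0$, and so contradicts saturation. Hence $p_{\bar t}(y)\le e^{-\Lambda/2}$.

Let $\Pi$ be the orthogonal projection onto the complement of $\spn\{K_x:x\in\cD_{\bar t}\}$, so that $\|\Pi K_y\|_\cH=p_{\bar t}(y)$. Take first $y=z$, and then $y$ at distance $ce^{-\Lambda/4}$ from $z$ along a free coordinate $j$. By \eqref{eq:taylor},
\[
\|\Pi K_z\|_\cH\le e^{-\Lambda/2},\qquad\|\Pi\,\partial_jK_z\|_\cH\le Ce^{-\Lambda/4}.
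\]
For a point of the present group, the projections of the first two terms of \eqref{eq:aniso} are therefore $O(r_i^3)$. It follows that
\[
r_i^{-2}\,\Pi K_{y_i}=r_i^{-2}\,\Pi\chi_i+O(\ell^{-P\theta/2}).
\]
Suppose that the group contains $D$ points. Since $\dim V<D$, the exterior product of the corresponding $D$ vectors $r_i^{-2}\Pi K_{y_i}$ has norm $O(\ell^{-P\theta/2})$. On the other hand, $r_i^2>e^{-\Lambda/4}>2\varepsilon_{\bar t}$, so these points fall under case (a) of Lemma~\ref{lem:pair}. By \eqref{eq:ab}, the norm is at least $c\ell^{-D/2}$. As $P\theta>D$, this is impossible for large $k$, and the claim is proved.

Adding the three counts and using \eqref{eq:Lambda} and \eqref{eq:M}, we obtain
\begin{align*}
\log\ell+C\log\log\ell&\ge2aj_0\log(1/\beta)+\tfrac L2(k-j_0)\log\lambda_\eta-o(k)\\
&\ge k\min\big\{2a\log(1/\beta),\ \tfrac L2\log\lambda_\eta\big\}-o(k).
\end{align*}
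Divide by $k$ and let $k\to\infty$, then $\eta\to0$, then $a\to\nu-2$. The bound on the number of evaluations follows from $t_k\le t_0+(G+L)k$.
\end{proof}

By \eqref{eq:growth}, the same bound holds for the R-order of the best points. For an interior minimizer, \eqref{eq:lambda} gives $\log\lambda=(2+o(1))(\log n)/n^2$ as $n\to\infty$. If $G/L\to0$ and $\beta$ is small enough, the logarithm of the order per evaluation is therefore at least $(1+o(1))(\log n)/n^2$.

For comparison, a finite-difference Newton method that reuses each Hessian for $N$ steps has order $N+1$ at a cost of about $n^2/2+Nn$ values; see~\cite{Brent} for such schemes. The best choice of $N$ gives $(2+o(1))(\log n)/n^2$. TREGO is thus asymptotically within a factor of two of this method, although it never forms a Hessian.

\section{Sharpness of the Analysis}\label{sec:sharp}

A particular run may hit the minimizer by accident, so lower bounds on the error are stated for almost every objective, in the following sense. Let $f=f_0+Y$, where $f_0\in\cH$ is arbitrary and $Y$ is a centered Mat\'ern process with smoothness $\nu_1>\nu+n/2$ and any positive variance. Then $f\in\cH$ almost surely~\cite[Section~4]{Kanagawa}. The initial design is fixed, and the hyperparameters and maximizers are chosen as measurable functions of the data.

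\begin{lemma}\label{lem:generic}
Almost surely, for every local minimizer $z$ of $f$ that is not a vertex of $\Omega$, no design point equals $z$, and there is $c>0$ such that for all $t\ge t_0$
\[
\|x_{t+1}-z\|\ge c\,t^{-2}\dist(x_{t+1},\cD_t)^{\nu_1}\qquad\text{and}\qquad\dist(x_{t+1},\cD_t)\ge c\,\EI_t(x_{t+1}).
\]
\end{lemma}
\begin{proof}
Let $\zeta=\dist(x_{t+1},\cD_t)>0$. Given the first $t$ observations, $\partial_jf(x_{t+1})$ is Gaussian. Its standard deviation is the maximum of $\partial_jg(x_{t+1})$ over the functions $g$ in the unit ball of the native space of $Y$ that vanish on $\cD_t$. A fixed smooth bump, rescaled to radius $\zeta$ and height $\zeta^{\nu_1}$, has bounded Sobolev norm of order $\nu_1+n/2$. So the standard deviation is at least $c\zeta^{\nu_1-1}$, and
\[
\mathbb P\big(|\partial_jf(x_{t+1})|\le\zeta^{\nu_1}/t^2\big)\le C/t^2 .
\]
Almost surely, only finitely many of these events occur, and no partial derivative of $f$ vanishes at a design point. If $j$ is free at $z$, then $|\partial_jf(x)|\le C\|x-z\|$. This proves the first two claims. The last one follows from Lemma~\ref{lem:ei}(b), since $I_t$ and $p_t$ vanish on $\cD_t$ and are uniformly Lipschitz.
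\end{proof}

The same rescaling of a bump shows that
\begin{equation}\label{eq:bump}
p_t(y)\ge c\,\dist(y,\cD_t)^\nu .
\end{equation}

\subsection{The exact order}

\begin{theorem}\label{thm:exact}
Almost surely, if Assumptions~\ref{as:limit} and~\ref{as:param} hold and $z$ is not a vertex, then
\[
\log(1/\varepsilon_{t_k})\le C\,k^{2\nu+1}\beta^{-2(\nu-2)k}\qquad\text{for all }k\ge1 .
\]
If in addition $L\log\lambda\ge4(\nu-2)\log(1/\beta)$, then
\[
\lim_{k\to\infty}\Big(\log\frac1{\varepsilon_{t_k}}\Big)^{1/k}=\beta^{-2(\nu-2)}.
\]
\end{theorem}
\begin{proof}
For late $t$, the best point is near $z$, so $\varepsilon_t\ge\mu\dist(z,\cD_t)^2$. This is positive by Lemma~\ref{lem:generic}, so Lemma~\ref{lem:ahead} applies.

Consider a late step $t$, global or local, of iteration $j$. By \eqref{eq:ball}, its search region contains the segment of length $h_j/2$ that starts at $z$ along a free coordinate. Among $t+1$ equally spaced points of this segment, some point $y$ is at distance at least $h_j/(4t)$ from $\cD_t$. Then $J_t(y)\le\Delta(y)\le Ch_j^2$, and $p_t(y)\ge c(h_j/t)^\nu$ by \eqref{eq:bump}. Since $v_t\ge c/t$, Lemma~\ref{lem:ei}(d) gives
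\[
\EI_t(x_{t+1})\ge\exp\big(-Ct^{2\nu+1}h_j^{-2(\nu-2)}\big).
\]
For $j<k$ we have $h_j\ge c\beta^k$ and $t\le Ck$. The first claim now follows from Lemma~\ref{lem:generic}, and the second from Theorem~\ref{thm:main}.
\end{proof}

The hypotheses are easily met. Suppose that (H1) holds, $G\ge1$, $q>2$ and $d_{\min}=0$, and that the global minimizer of $f_0$ is unique, nondegenerate and not a vertex. These properties of the minimizer are stable under small $C^2$ perturbations. By Theorem~\ref{thm:global}, the assumptions then hold with a probability that tends to one as the variance of $Y$ tends to zero.

Table~\ref{tab:order} evaluates the condition on $L$ for the values of $\nu$, $\beta$ and $n$ used in~\cite{TREGO}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
Dimension $n$ & 2 & 5 & 10\\
\hline\hline
Root $\lambda$ of \eqref{eq:lambda} & 1.084 & 1.036 & 1.015\\
Values of $L$ for which the order is proved to be $1/\beta$ & $L\ge3$ & $L\ge7$ & $L\ge14$\\
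\hline
\end{tabular}
\caption{The case of an interior minimizer, with $\nu=5/2$ and $\beta=0.9$.\label{tab:order}}
\end{table}

\subsection{The effect of the inner radius}

The last result concerns the annular trust regions of~\cite{TREGO}. It needs no condition on $\rho_0$.

\begin{theorem}\label{thm:annulus}
Let $d_{\min}>0$ and $q=2$. Let (H1) and Assumption~\ref{as:limit} hold, with $z$ in the interior of $\Omega$.
\begin{itemize}
\item[(i)] For every such $f\in\cH$, one has $\varepsilon_t\le Ce^{-ct}$.
\item[(ii)] Almost surely, $\varepsilon_t\ge\exp(-Ct^{\max\{1,2\nu/n\}})$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We may assume that $\varepsilon_t>0$ for all $t$. Consider the late failures of time $t<T$. Since $z$ is interior, $\|w-z\|$ is comparable to $r$. Suppose that $h\le c'r$, with $c'$ small. Let $u$ have length $h$ and point from $w$ to $z$, so that $w\pm u\in\Omega_k$. By \eqref{eq:star}, Lemma~\ref{lem:explore} applies with $\Gamma=chr$. With \eqref{eq:fail} and Lemma~\ref{lem:ei}(b), it gives $p_t(x_{t+1})\ge chr$, so the failure is informative. By Lemma~\ref{lem:count}(ii), which does not use Assumption~\ref{as:param}, there are at most $C\log\ell_T$ such failures.

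At each of the other failures, $\phi_k\le C\rho(\sigma_k)$, so $\phi_{k+1}\le(1-c)\phi_k$. There are at most $C\ell_T$ of them. The total number of failures is at least $cT-C$, so $\ell_T\ge cT-C$.

(ii) Some point of $\Omega$ is at distance at least $ct^{-1/n}$ from $\cD_t$. By \eqref{eq:bump}, Lemma~\ref{lem:ei}(d) and Lemma~\ref{lem:generic}, every global step satisfies
\begin{equation}\label{eq:globalstep}
\|x_{t+1}-z\|\ge\exp(-Ct^{2\nu/n}).
\end{equation}
Let $T$ be large and $\delta=\exp(-C'T^{\max\{1,2\nu/n\}})$, with $C'$ a large constant. Up to time $T$, no initial or global point lies within $\delta$ of $z$. Since $\sigma_k\ge\sigma_0\beta^T$, we also have $\delta=o(\sigma_k)$ uniformly over these iterations. A local point can then lie within $\delta$ of $z$ only if
\[
d_{\min}\sigma_k/2\le\|x_k^*-z\|\le2d_{\max}\sigma_k .
\]
Consider the first such point. Until the next success, the center is fixed and $\sigma_k$ decreases geometrically, so this condition holds for a bounded number of iterations. After that success, $\Delta(x_k^*)\le C\delta^2$. Then $\|x_k^*-z\|\le C\delta$, and the condition fails up to time $T$. Hence a bounded number of points of $\cD_T$ lie within $\delta$ of $z$.

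Let $d_t=\dist(z,\cD_t)$. At every step, either $\|x_{t+1}-z\|\ge d_t/2$ or $\dist(x_{t+1},\cD_t)\ge d_t/2$. By Lemma~\ref{lem:generic}, $d_{t+1}\ge c\,d_t^{\nu_1}/t^2$ in both cases. Applying this inequality a bounded number of times gives $\log(1/d_T)\le C\log(1/\delta)$. The claim follows from $\varepsilon_T\ge\mu d_T^2$.
\end{proof}

The bound \eqref{eq:globalstep} also applies to EGO, all of whose steps are global. Under (H1) and for $n>2\nu$, the three methods are therefore strictly ordered at an interior nondegenerate minimizer. EGO is slower than linear, TREGO with $d_{\min}>0$ is exactly linear, and TREGO with $d_{\min}=0$ is superlinear under Assumption~\ref{as:param}.

\section{Conclusions and perspectives}\label{sec:conc}

This work determines what a contracting trust region adds to expected improvement near a nondegenerate minimizer. The main findings are the following.
\begin{itemize}
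\item TREGO converges superlinearly without a separate local solver. This remains true with active bounds, and with a maximum likelihood variance when the length-scales are eventually fixed.
\item With enough local steps, the order per iteration is exactly $\beta^{-2(\nu-2)}$. Beyond that point, more local steps do not raise the order unless the contraction is also made faster.
\item A positive inner radius $d_{\min}$, however small, brings the order back to one (Theorem~\ref{thm:annulus}).
\end{itemize}

These results are asymptotic. They assume exact arithmetic, exact maximization of EI and no nugget, and they do not bound the time at which the superlinear regime starts. Several questions remain open. The exact order is not known when $L$ is below the threshold of Theorem~\ref{thm:exact}. The proof does not cover a vanishing variance combined with length-scales that are refitted indefinitely, because Lemma~\ref{lem:calibrated} relies on a fixed inner product. Finally, it would be useful to replace the native space assumption by local smoothness of $f$ near the minimizer.

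\end{document}
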